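\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tY}{\tilde Y}
\newcommand{\tW}{\tilde W}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{prop}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Mean Field Game with Delay: Liquidity and Small Divisors}
\author{Claude}
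\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a stationary mean field game of inter-bank borrowing with Ornstein--Uhlenbeck shocks. Loans are repaid according to an arbitrary delay law with compact support in $(0,\infty)$. Each bank borrows as little as it can while never falling more than $D$ below the average reserve. As $D\to0$, the equilibrium volume of loans is governed by the arithmetic of the repayment dates. Its ratio to the benchmark $\sigma^2/2D$ tends to one if the delay law has a density, and is of order $\log^{3/2}(1/D)$ if and only if the law is carried by a lattice. For finitely many dates $1=r_1<\dots<r_d$, the ratio stays bounded if and only if there is a constant $A$ such that $\max_i\dist(qr_i,\Z)\ge\exp(-Aq^{2/3})$ for all integers $q\ge1$. For every such delay law we compute the upper exponent of logarithmic growth.
\end{abstract}

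\section{Introduction}

In the inter-bank game of Carmona, Fouque and Sun \cite{CFS}, banks borrow and lend in order to stay close to the average reserve, and loans are never repaid. Carmona, Fouque, Mousavi and Sun \cite{CFMS} added repayment as a delay in the control. They asked what this does to liquidity, that is, to the amount of lending in equilibrium, and they studied the question for a single maturity. Fouque and Zhang \cite{FZ} passed to the mean field limit of that model, solved its master equation, and pointed to games that are not linear-quadratic as the next step.

Since then, linear-quadratic games have been solved for general memory kernels \cite{ANV} and in Hilbert spaces \cite{GR}, and nonlinear mean field game systems with degenerate noise have been studied in Hilbert spaces \cite{SW}. In corporate finance, dispersing maturity dates is a recognized way to limit rollover risk \cite{CHZ}. To our knowledge, there is no game outside the linear-quadratic class for which the dependence of liquidity on a general repayment schedule has been determined.

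We determine it, asymptotically, for the following game. The delayed dynamics are those of \cite{CFMS,FZ}, with the single maturity replaced by any probability measure $\theta$ with compact support in $(0,\infty)$. We make three further changes. The quadratic penalty for leaving the average becomes the constraint that no bank falls more than $D$ below it. Borrowing is nonnegative and has a linear cost. The shocks are mean-reverting, so that a stationary regime exists. Let $\cV(D)$ be the stationary equilibrium volume of loans divided by $\sigma^2/2D$, the volume needed against Brownian shocks when nothing is repaid. Theorem \ref{main} gives the following behavior as $D\to0$.
\begin{itemize}
\item If $\theta$ has a density, then $\cV(D)\to1$.
\item If $\theta$ is carried by a lattice, as with a single maturity or with monthly installments, then $\cV(D)$ is of order $\log^{3/2}(1/D)$. For every other $\theta$ it is of smaller order.
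\item If $\theta$ charges finitely many dates $1=r_1<\dots<r_d$, then $\cV(D)$ stays bounded if and only if
\begin{equation}\label{dioph}
\max_{i\le d}\dist(qr_i,\Z)\ge\exp(-Aq^{2/3})\quad\text{for some $A<\infty$ and all integers $q\ge1$.}
\end{equation}
\item For every $\theta$, $\limsup\log\cV(D)/\log\log(1/D)=(3/2-1/\gamma)^+$, where $\gamma$ is the small-divisor exponent of $\theta$ defined in \eqref{gamma}.
\end{itemize}

The arithmetic of delays is known to matter for the stability of linear difference equations \cite{HVL}. Here it enters through an equilibrium cost, and the exponent $2/3$ comes from the $\log^{3/4}$ law of planar matching, due to Leighton and Shor \cite{LS,Shor}. We use that law in the Brownian form of Otto, Palmieri and Wagner \cite{OPW}, whose lower bound follows Ding and Wirth \cite{DW}; see \cite{COP} for recent sharp asymptotics. For a single maturity, our dual problem is essentially their type of problem. The main work is the upper bound for general $\theta$. We split the shock into frequency bands, and each band into an average over many rollovers and a remainder which telescopes. We then reveal the future delays to the dual player. This last step is an information relaxation in the sense of \cite{Rogers,BSS}.

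Section \ref{sec:model} defines the game, constructs an equilibrium and gives the dual problem. Sections \ref{sec:lower} and \ref{sec:upper} contain the lower and upper bounds. Section \ref{sec:main} proves the main theorem, and Section \ref{sec:conclusion} discusses what remains open.

\section{A mean field game with delayed repayments}\label{sec:model}

\subsection{The model}

The shock to a representative bank is the stationary solution of
\[
dY_t=-aY_t\,dt+\sigma\,dW_t,\qquad t\in\R,
\]
where $a,\sigma>0$. A fraction $\theta(dr)$ of each loan is repaid after a delay $r$. We choose the unit of time so that the smallest point of the support of $\theta$ is $1$. We write $M$ for the largest point and $\bar\tau$ for the mean of $\theta$.

A \emph{strategy} is a nonnegative random measure $L$ on $\R$, defined together with $Y$ on some probability space, with three properties: the pair $(Y,L)$ is stationary; the \emph{volume} $\rho(L):=\E L((0,1])$ is finite; and, for each $t$, the increments of $W$ after $t$ are independent of $(Y,L)$ restricted to $(-\infty,t]$. The reserve is the shock plus the outstanding loans:
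\begin{equation}\label{state}
X_t=Y_t+\int L((t-r,t])\,\theta(dr),\qquad \E X_t=\bar\tau\rho(L).
\end{equation}
If $L(dt)=\alpha_t\,dt$, then $dX_t=(\alpha_t-\int\alpha_{t-r}\theta(dr))\,dt+dY_t$.

\begin{Definition}
Let $D>0$. An \emph{equilibrium} is a number $m$ and a strategy $L$ such that $L$ has the smallest volume among the strategies with $X_t\ge m-D$ for all $t$ almost surely, and $m=\E X_0$.
\end{Definition}

We call a strategy \emph{balanced} if $X_t\ge\bar\tau\rho(L)-D$ for all $t$ almost surely, and we set
\[
\rho_*(D)=\inf\{\rho(L):L\text{ balanced}\},\qquad \cV(D)=\frac{2D\rho_*(D)}{\sigma^2}.
\]

\begin{Remark}
The process $X-\E X$ is given by \eqref{state} with $L(dt)$ replaced by $L(dt)-\rho(L)\,dt$. So one may equally think of a clearing house whose loans are funded in equal shares by all banks, with default at the level $-D$. Systems of this kind without delay are studied in \cite{BHJ}. With $a=0$ and no repayment, the distance to default is a reflected Brownian motion with drift $-\rho$. Its stationary mean $\sigma^2/2\rho$ equals $D$ when $\rho=\sigma^2/2D$, which explains the normalization of $\cV$.
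\end{Remark}

Dividing $Y$, $L$ and $D$ by $\sigma$, we assume from now on that $\sigma=1$. Put
\[
\hat\theta(\omega)=\int e^{i\omega r}\theta(dr),\qquad \delta(\omega)=1-\operatorname{Re}\hat\theta(\omega)=\frac12\int|1-e^{i\omega r}|^2\,\theta(dr),
\]
and
\begin{equation}\label{gamma}
\gamma=\inf\{g>0:\ \delta(\omega)\ge\exp(-\omega^g)\text{ for all large }\omega\}\in[0,\infty].
\end{equation}
The \emph{span} $h\in[0,1]$ is the largest $h>0$ with $\theta(h\Z)=1$, and $h=0$ if there is none. The zero set of $\delta$ is $(2\pi/h)\Z$ if $h>0$, and $\{0\}$ otherwise.

Constants $c,C>0$ depend only on $M$. Constants $c_\theta,C_\theta$, and the meaning of ``small $\lambda$'' below, may depend on $\theta$ and $a$.

\subsection{Construction of an equilibrium}

\begin{Lemma}\label{compact}
Let $L^k$ be strategies with reserves $X^k$, such that $\limsup\rho(L^k)\le\rho$ and $(b-X^k_0)^+\to0$ in probability. Then some strategy has volume at most $\rho$ and satisfies $X_t\ge b$ for all $t$.
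\end{Lemma}

\begin{proof}
The laws of $(Y,L^k)$ are tight for locally uniform convergence of $Y$ and vague convergence of $L^k$. A limit point is stationary and has volume at most $\rho$. In particular it has almost surely no atom at a given time. The independence property therefore passes to the limit, by testing against continuous functions with compact support in $(-\infty,t)$. The map $L\mapsto\int L([-r,0])\theta(dr)$ is upper semicontinuous, so $X_0\ge b$ almost surely. Stationarity and right continuity of $X$ finish the proof.
\end{proof}

The dual problem follows a unit of debt backward through its rollovers. Let $\tY(t)=-Y_{-t}$. This process has the law of $Y$, and we write $\tW(t)=\tY(t)-\tY(0)+a\int_0^t\tY$ for its Brownian motion. Let $\tau_1,\tau_2,\dots$ be independent with law $\theta$, independent of $Y$, and let $T_j=\tau_1+\dots+\tau_j$.

A \emph{policy} of length $N$ is a sequence of bounded random variables $0=v_0\le v_1\le\dots\le v_N$, where $v_j$ is a function of the whole path $Y$ and of $\tau_1,\dots,\tau_j$. We write
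\[
t_j=T_j+v_{j-1},\qquad s_j=T_j+v_j,\qquad\text{so that}\quad t_{j+1}=s_j+\tau_{j+1}.
\]
Both sequences have gaps at least $1$. The disjoint intervals $[t_j,s_j]$ are called \emph{waits}.

\begin{Lemma}\label{dual}
(a) If a policy satisfies $v_N\le V$ for a constant $V>0$, then
\[
\E\sum_{j=1}^N\tY(s_j)\le ND+\rho_*(D)V.
\]
(b) If $\rho>0$ and $\sup_v\E[\sum_{j=1}^N\tY(s_j)-\rho v_N]\le ND+o(N)$ as $N\to\infty$, the supremum being over policies, then $\rho_*(D)\le\rho$.
\end{Lemma}

\begin{proof}
(a) Let $L$ be balanced with volume $\rho$, and take the $\tau_j$ independent of $(Y,L)$. The constraint at time $-s_j$ reads
\[
\E\big[L((-t_{j+1},-s_j])\mid Y,L,\tau_1,\dots,\tau_j\big]\ge\bar\tau\rho-D+\tY(s_j).
\]
These intervals are disjoint and lie in $(-T_{N+1}-V,-T_1]$, whose expected mass is $\rho(N\bar\tau+V)$. Sum over $j$ and take the infimum over $L$.

(b) Set $F_0=0$ and
\[
F_{n}(t)=\sup_{s\le t}\Big\{-Y_s-\rho(t-s)+\int F_{n-1}(s-r)\theta(dr)\Big\},\qquad H_N=\int F_N(-r)\theta(dr).
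\]
These processes are stationary and adapted to $Y$. They are continuous and integrable, because $\E\sup_t(|Y_t|-\eta|t|)<\infty$ for every $\eta>0$. By dynamic programming with waits of bounded length, followed by monotone convergence, $\E H_N$ is the supremum in the statement.

As a function of the path $Y$, the variable $H_N$ is the supremum of the affine functionals $\E[\sum_j\tY(s_j)-\rho v_N\mid Y]$ over policies that do not depend on $Y$. Each has variance at most $C_\theta N$, since the $s_j$ have gaps at least $1$. Gaussian concentration gives $\Var H_N\le C_\theta N$. Hence $(H_N/N-D)^+\to0$ in probability.

The function $t\mapsto\rho t+N^{-1}\sum_{n=1}^NF_n(t)$ is nondecreasing and defines a strategy of volume $\rho$. Summing the inequalities $F_n(0)\ge-Y_0+\int F_{n-1}(-r)\theta(dr)$ shows that its reserve satisfies $X_0\ge\bar\tau\rho-H_N/N$. Lemma \ref{compact} gives a strategy with volume at most $\rho$ and $X\ge\bar\tau\rho-D$. This strategy is balanced.
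\end{proof}

Lemma \ref{dual}(b) and Proposition \ref{sum} show that $\rho_*(D)$ is finite for small $D$, hence for all $D>0$. We use this fact in the next proof; Sections \ref{sec:lower} and \ref{sec:upper} do not depend on that proof.

\begin{prop}\label{equil}
For every $D>0$ an equilibrium exists, and every equilibrium has volume $\rho_*(D)$.
\end{prop}

\begin{proof}
Let $\varrho(b)$ be the least volume of a strategy with $X\ge b$. Adding a constant rate $x$ to a strategy raises $X$ by $\bar\tau x$. So $\varrho$ is finite, and $\psi(b):=\bar\tau\varrho(b)-b$ is nonincreasing. The least volume is attained, by Lemma \ref{compact}. Two strategies can be coupled to be conditionally independent given $Y$, and their convex combinations are then strategies. Thus $\psi$ is convex. Also $\psi(b)\ge\max(0,-b)$.

If $L$ is balanced for the tolerance $D'$, then $\psi(\bar\tau\rho(L)-D')\le D'$. As $D'>0$ is arbitrary, $\inf\psi=0$. Therefore $\psi(b)=D$ has exactly one solution $b_*$. The equilibria are the minimizers at level $b_*$, with $m=b_*+D$. They are balanced and have volume $(b_*+D)/\bar\tau$. Any balanced $L$ has $\psi(\bar\tau\rho(L)-D)\le D$, hence $\bar\tau\rho(L)-D\ge b_*$.
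\end{proof}

\section{Lower bounds}\label{sec:lower}

We use two standard facts on separable Gaussian processes \cite[Chapter 2]{AT}. The \emph{Sudakov--Fernique inequality} says that, between two processes with the same mean function, the one whose increments have larger variances has the larger expected supremum. \emph{Gaussian concentration} says that, if all variances are at most $s^2$, the supremum deviates from its mean by more than $x$, in a given direction, with probability at most $e^{-x^2/2s^2}$.

We also use the Leighton--Shor law. Let $\Delta_n(V)=\{0\le y_1\le\dots\le y_n\le V\}$, and let $B_i$ be independent standard Brownian motions. Then, with universal constants,
\begin{equation}\label{LS}
c\sqrt{nV}\log^{3/4}(2n)\le\E\max_{y\in\Delta_n(V)}\sum_{i=1}^nB_i(y_i)\le C\sqrt{nV}\log^{3/4}(2n).
\end{equation}
Appendix \ref{app} derives this form from \cite{OPW}.

\begin{prop}\label{one}
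For every $\theta$, $\liminf_{D\to0}\cV(D)\ge1$.
\end{prop}

\begin{proof}
Fix $A>0$. For a Brownian motion $B$, let $u$ maximize $B(u)-u$ on $[0,A]$, and put $\bar u=\E u$ and $\bar b=\E B(u)$. On $[0,\infty)$ the maximum and its location both have mean $1/2$. Hence $(\bar u,\bar b)\to(1/2,1)$ as $A\to\infty$.

Fix $N$ and put $\lambda=4D^2$. If $NA\lambda<1$, the processes $B_j(y)=\lambda^{-1/2}(\tW(T_j+\lambda y)-\tW(T_j))$ are independent Brownian motions on $[0,NA]$. Set $y_0=0$ and $y_j=y_{j-1}+u_j$. Here $u_j$ maximizes $B_j(y_{j-1}+u)-u$ on $[0,A]$ if $y_{j-1}\le N\bar u$, and $u_j=0$ otherwise. Since $y_{j-1}$ is independent of $B_j$,
\[
\sum_j\E B_j(y_j)=\bar b\sum_j\P(y_{j-1}\le N\bar u)=:\bar bN\kappa_N,
\]
and $\kappa_N\to1$ by the law of large numbers. The policy $v_j=\lambda y_j$ has $v_N\le\lambda(N\bar u+A)$ and $\E\tY(s_j)=\sqrt\lambda\,\E B_j(y_j)+O(\lambda)$. Lemma \ref{dual}(a), divided by $ND$, gives
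\[
1+2(\bar u+A/N)\liminf_{D\to0}\cV(D)\ge2\bar b\kappa_N.
\]
Let $N\to\infty$, then $A\to\infty$.
\end{proof}

The next bound shows what a single small value of $\delta$ costs.

\begin{prop}\label{reson}
There is $c_0>0$, depending only on $M$, such that the following holds for all small $\lambda$. If $2\pi\le\omega\le\lambda^{-1/4}$ and $\delta(\omega)\le\lambda^8$, then
\[
\cV(D)\ge\frac{2c_0^2}{\omega}\log^{3/2}\frac1\lambda\qquad\text{for}\quad D=c_0\sqrt{\frac\lambda\omega}\,\log^{3/4}\frac1\lambda.
\]
\end{prop}

\begin{proof}
Put $p=2\pi/\omega\in[\lambda^{1/4},1]$, $n=\lfloor\lambda^{-1/6}\rfloor$, $N=n^2$ and $V=N\lambda\le\lambda^{2/3}<p$. Round each $\tau_j$ to a nearest point $\tau'_j$ of $p\Z$, and let $T'_j$ be the partial sums. Then $\E|\tau_j-\tau_j'|\le C\sqrt{\delta(\omega)}\le C\lambda^4$. For $1\le i\le n$ and $x\in p\Z$, let
\[
u_i(x)=\sum_{(i-1)n<j\le in}\P(T'_j=x).
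\]
This measure has mass $n$. Since $\Var T_j'\le Cn^2$, Chebyshev's inequality puts half of the mass in an interval of length $Cn$. That interval has at most $Cn/p$ lattice points, so $\sum_xu_i(x)^2\ge cpn$.

For $y\in\Delta_n(V)$ define
\[
\cG(y)=\sum_{i}\sum_{x}u_i(x)\big(\tW(x+y_i)-\tW(x)\big).
\]
The intervals $[x,x+V]$ are disjoint. For $y,y'\in\Delta_n(V)$ and fixed $r$, the sets $\{i:y_i\ge r\}$ and $\{i:y_i'\ge r\}$ are nested. The terms of the inner sum below therefore have the same sign, and
\[
\E(\cG(y)-\cG(y'))^2=\int_0^V\sum_x\Big(\sum_iu_i(x)(1_{r\le y_i}-1_{r\le y'_i})\Big)^2dr\ge cpn\sum_i|y_i-y_i'|.
\]
By Sudakov--Fernique and \eqref{LS},
\begin{equation}\label{gain}
\E\max\cG\ge cN\sqrt{p\lambda}\,\log^{3/4}(1/\lambda).
\end{equation}

Let $y$ be a measurable maximizer, and put $v_j=y_i$ for $(i-1)n<j\le in$. This policy depends only on $Y$. Since $\E\tY(T_j')=0$ and $d\tY=d\tW-a\tY dt$,
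\[
\E\sum_j\tY(T'_j+v_j)\ge\E\max\cG-C_\theta NV.
\]
Moreover $\E\sup_{0\le u\le1}|\tY(u+x)-\tY(u)|\le C_\theta|x|^{1/3}$. So replacing $T'_j$ by $T_j$ changes the left side by at most $C_\theta N(N\lambda^4)^{1/3}$. Both errors are at most $C_\theta N\lambda^{2/3}$, which is negligible in \eqref{gain} because $\sqrt{p\lambda}\ge\lambda^{5/8}$. For a suitable $c_0$ we get $\E\sum_j\tY(s_j)\ge2ND$. Lemma \ref{dual}(a) gives $\rho_*(D)\ge D/\lambda$, as claimed.
\end{proof}

\section{Upper bounds}\label{sec:upper}

Fix $\lambda\in(0,1)$, to be thought of as the typical length of a wait. For a nondecreasing sequence $0=v_0\le\dots\le v_N$, write
\[
\ell(v)=\lambda^{1/2}N+\lambda^{-1/2}v_N.
\]
For a continuous stationary process $Z$, linear in $\tY$, let $[Z]_\lambda$ be the infimum of the numbers $A\ge0$ such that
\[
\sup_v\E\Big[\sum_{j=1}^NZ(s_j)-A\,\ell(v)\Big]\le o(N),
\]
the supremum being over policies. This quantity is subadditive in $Z$. By Lemma \ref{dual}(b),
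\begin{equation}\label{use}
[\tY]_\lambda<A\quad\Longrightarrow\quad\cV(A\sqrt\lambda)\le2A^2.
\end{equation}

For a compactly supported measure $\mu$, we write $\mu Z(t)=\int Z(t+r)\mu(dr)$. Fix a smooth even function $\chi$ with values in $[0,1]$, supported in $[-1,1]$ and equal to $1$ near $0$. Let $U_w$ be the Fourier multiplier $\chi(w\omega)$. The spectral density of $d\tY$ is $\omega^2/(2\pi(a^2+\omega^2))$, so
\begin{equation}\label{iso}
\Var\int g\,d\tY\le\|g\|_2^2.
\end{equation}

\subsection{Averages and telescoping terms}

Let $1\le n\le N$. Tile $\{1,\dots,N\}\times[0,\infty)$ by the \emph{boxes} $\{(i-1)n<j\le in\}\times[(k-1)n\lambda,kn\lambda)$. Let $\Gamma(v)$ be the set of boxes that meet $\{(j,u):v_{j-1}\le u\le v_j\}$. It is a monotone lattice path starting at the corner box, so at most $2^p$ such sets have $p$ boxes. Its size is $|\Gamma(v)|=\lceil N/n\rceil+\lfloor v_N/n\lambda\rfloor$, and hence
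\begin{equation}\label{size}
\max(\lambda N,v_N)\le n\lambda|\Gamma(v)|\le2\sqrt\lambda\,\ell(v).
\end{equation}

\begin{Lemma}\label{box}
Let $\cG(v)$ be a centered Gaussian process indexed by deterministic nondecreasing sequences. Suppose that, for all $\Gamma$ and $v$,
\[
\E\sup_{\Gamma(v)=\Gamma}\cG(v)\le An\sqrt\lambda\,|\Gamma|,\qquad\Var\cG(v)\le A^2n^2\lambda\,|\Gamma(v)|.
\]
Then $\E\sup_v[\cG(v)-6A\ell(v)]\le An\sqrt\lambda$.
\end{Lemma}

\begin{proof}
Put $u=An\sqrt\lambda$. If $|\Gamma|=p$ and $x\ge0$, the supremum over $\Gamma(v)=\Gamma$ exceeds $(3p+x)u$ with probability at most $e^{-(2p+x)^2/2p}\le e^{-2p-2x}$. The sum over all $\Gamma$ is at most $e^{-2x}$. Finally $3u|\Gamma(v)|\le6A\ell(v)$ by \eqref{size}.
\end{proof}

Averaging the shock reduces its weight. The gain is measured by
\[
Q(\mu,w)=\sum_{i\in\Z}\ \sup_{i\le t<i+1}\mu([t,t+w]).
\]

\begin{Lemma}\label{avg}
Let $\mu$ be a compactly supported probability measure and $\lambda\le w\le1$. Then
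\[
[\pm\mu(1-U_w)\tY]_\lambda\le C\sqrt{Q(\mu,w)}\,\log^{3/4}(2w/\lambda).
\]
\end{Lemma}

\begin{proof}
We fix the delays $\tau_j$ and bound the supremum over all nondecreasing $v$. Integration by parts gives $(1-U_w)\tY(t)=\int k((s-t)/w)\,d\tY(s)$, where $k$ is the primitive of the kernel of $U_1$ minus the Heaviside function. Write $k=\sum_ik_i$ with $k_i=k1_{[i,i+1)}$. The total variations $b_i$ of the $k_i$ are summable. For two sequences $v,v'$, let
\[
g_i(s)=\sum_j\big[k_i((s-s_j)/w)-k_i((s-s'_j)/w)\big].
\]
At most two terms of this sum are nonzero at any point, so $\|g_i\|_2^2\le Cb_i^2\sum_j\min(|v_j-v'_j|,w)$. The set $E=\{g_i\ne0\}$ is covered by two families of intervals of length $w$, and the left endpoints in each family have gaps at least $1$. Thus $\mu(t-E)\le2Q(\mu,w)$ for all $t$. By Cauchy--Schwarz, $\|\mu*g_i\|_2^2\le2Q(\mu,w)\|g_i\|_2^2$. With $Z=\pm\mu(1-U_w)\tY$, the triangle inequality and \eqref{iso} give
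\[
\Var\sum_j\big(Z(s_j)-Z(s_j')\big)\le CQ(\mu,w)\sum_j\min(|v_j-v_j'|,w).
\]

Let $R_j(u)=B_j(u+w)-B_j(u)$, with independent Brownian motions $B_j$. The increments of $R_j$ have variance $2\min(|u-u'|,w)$. By Sudakov--Fernique, it is enough to check Lemma \ref{box} for $\cG(v)=\sum_jR_j(v_j)$, with $n=\lceil w/\lambda\rceil$ and $A=C\log^{3/4}(2n)$.

The variance is $Nw\le n^2\lambda|\Gamma(v)|$. In a given box, the rows $j$ with $(j,v_j)$ in the box form an interval. Extend $v$ to the other rows of the box, using the left edge before this interval and the right edge after it. The added terms are two partial sums of independent centered Gaussian variables of variance $w$, whose maxima in absolute value have mean at most $C\sqrt{nw}$. The extended sum has expected maximum at most $Cn\sqrt\lambda\log^{3/4}(2n)$, by two applications of \eqref{LS}. Summing over the boxes of $\Gamma$ finishes the proof.
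\end{proof}

The fact that a policy cannot see the next delay enters through $\E\,\theta G(s_j)=\E G(t_{j+1})$. Let $G$ be continuous and linear in $\tY$, with $\Var(G(t)-G(s))\le K^2|t-s|$. For every $\eta>0$ we claim that
\begin{equation}\label{tele}
\E\sum_j(G-\theta G)(s_j)\le\E\sum_j\big(G(s_j)-G(t_j)\big)+\eta\,\E\ell(v)+O(1),
\end{equation}
uniformly in $N$ and in the policy. Indeed, the two sums differ in expectation by $\E[G(0)-G(t_{N+1})]$. We have $t_{N+1}\le M(N+1)+v_N$, and comparison with Brownian motion gives $\E\sup_{t\ge0}(G(0)-G(t)-\eta't)\le K^2/2\eta'$ for every $\eta'>0$.

\begin{Lemma}\label{cob}
Let $G$ be linear in $\tY$, with a stationary derivative $G'$ of variance $\varsigma^2$. Suppose that the spectral density of $G'$ is supported in $[-1/\lambda,1/\lambda]$ and bounded by $K^2/2\pi$, where $K\ge2$. Then
\[
[G-\theta G]_\lambda\le C\big(\varsigma\sqrt{\lambda\log K}+1/K\big).
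\]
\end{Lemma}

\begin{proof}
Apply \eqref{tele}, then fix the delays. We use Lemma \ref{box} with $n=\lceil K^4\rceil$ for
\[
\cG(v)=\sum_j\int_{v_{j-1}}^{v_j}G'(T_j+u)\,du.
\]
This is the integral of $G'$ over a set of length $v_N$. By \eqref{size}, its variance is at most $K^2v_N\le K^{-2}n^2\lambda|\Gamma(v)|$.

A box contributes at most $n\lambda$ times the maximum of $|G'|$ over $n^2$ intervals of length $\lambda$. On one such interval the maximum has mean at most $C\varsigma$, since $\Var G''\le\varsigma^2/\lambda^2$. By Gaussian concentration, the maximum over all of them has mean at most $C\varsigma\sqrt{\log n}$.
\end{proof}

The two lemmas combine into an estimate for one band of frequencies. Define
\[
S(n,w)=nw\int_{-1/w}^{1/w}\min\Big(1,\frac1{n^2|1-\hat\theta(\omega)|^2}\Big)d\omega.
\]

\begin{prop}\label{band}
For an integer $n\ge2$ and $n\lambda\le w\le1$,
\[
[(U_{n\lambda}-U_w)\tY]_\lambda\le C\sqrt{S(n,n\lambda)+S(n,w)}\,\log^{3/4}(2w/\lambda)+C/n.
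\]
\end{prop}

\begin{proof}
Let $Z=(U_{n\lambda}-U_w)\tY$. Let $J$ be the sum of two independent uniform variables on $\{0,\dots,n-1\}$, and let $\mu=\E\,\theta^{*J}$. Then $\mu$ is supported in $[0,2Mn]$, and
\[
|\hat\mu|=\Big|\frac1n\sum_{j<n}\hat\theta^j\Big|^2\le\min\Big(1,\frac4{n^2|1-\hat\theta|^2}\Big).
\]
Esseen's inequality \cite{Es} states that $\sup_t\mu([t,t+w'])\le Cw'\int_{-1/w'}^{1/w'}|\hat\mu|$. Hence $Q(\mu,w')\le CS(n,w')$ for $w'\le1$. Lemma \ref{avg} now bounds the weight of $\mu Z=\mu(1-U_w)\tY-\mu(1-U_{n\lambda})\tY$.

Next, $Z-\mu Z=G-\theta G$ with $G=(\E\sum_{j<J}\theta^{*j})Z$. The spectral density of $G'$ vanishes for $|\omega|>1/n\lambda$ and is at most $\min(n,2/|1-\hat\theta|)^2/2\pi$. So Lemma \ref{cob} applies with $K=n$ and $\varsigma^2\le CS(n,n\lambda)/\lambda$. Since $n\le w/\lambda$, the result follows.
\end{proof}

\subsection{Counting resonances}

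Let $\cN(\e,w)$ be $w$ times the number of intervals $[i,i+1]$, $i\in\Z$, that contain a point $\omega$ with $|\omega|\le1/w$ and $\delta(\omega)\le\e$. The first resonance at level $\e$ is
\[
\Omega(\e)=\inf\{\omega\ge1:\delta(\omega)\le\e\}\in[1,\infty].
\]
As $\e$ decreases to $0$, it increases to $2\pi/h$, which is $\infty$ if $h=0$.

\begin{Lemma}\label{count}
For $n\ge2$, $\e>0$ and $0<w\le1$,
\begin{align}
S(n,w)&\le C\big(n^{-1/2}+\cN(n^{-1/2},w)\big),\label{c1}\\
\cN(\e,w)&\le C\big(w+1/\Omega(4\e)\big).\label{c2}
\end{align}
If $\theta$ has finite support, then also
\begin{equation}\label{c3}
\cN(\e,w)\le C_\theta\big(\sqrt\e+w+1/\Omega(C_\theta w^2)\big).
\end{equation}
\end{Lemma}

\begin{proof}
The function $\sqrt{2\delta(\omega)}$ is the norm of $1-e^{i\omega r}$ in $L^2(\theta)$. It is even, subadditive and $M$-Lipschitz, and $|\hat\theta'-i\bar\tau|\le M\sqrt{2\delta}$.

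Consider an interval of length $1/4M^2$. If $\sqrt{2\delta}\le1/4M$ somewhere in it, then $(\operatorname{Im}\hat\theta)'\ge1/2$ throughout. Otherwise $|1-\hat\theta|\ge\delta\ge c$ throughout. So, for every $x>0$, the set $\{|1-\hat\theta|\le x\}$ has measure at most $Cx$ in any unit interval. Summing over dyadic values of $x$, a unit interval contributes at most $Cw$ to $S(n,w)$. It contributes at most $Cwn^{-1/2}$ if it is not counted in $\cN(n^{-1/2},w)$. This proves \eqref{c1}.

If $\delta\le\e$ at two points, then $\delta\le4\e$ at their difference. Their distance is therefore less than $1$ or at least $\Omega(4\e)$. This proves \eqref{c2}.

Now let $1=r_1<\dots<r_d$ be the support of $\theta$, and let $\mathbf r=(r_1,\dots,r_d)$. Then $\delta(\omega)$ is comparable to $\dist(\omega\mathbf r/2\pi,\Z^d)^2$. Hence $\cN(\e,w)\le C_\theta w|\Sigma|$, where $\Sigma$ is the set of integer points of norm at most $C_\theta/w$ within distance $\eta=C_\theta\sqrt\e$ of the line $\R\mathbf r$. We may assume that $\eta$ is small, since $\cN\le C$.

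Let $z$ be a shortest nonzero integer vector within $2\eta$ of the line, and let $e\le2\eta$ be its distance to the line. It exists by Dirichlet's theorem, and it is primitive. The projections of the points of $\Sigma$ on the line are at least $|z|/2$ apart, so
\[
w|\Sigma|\le C_\theta(w+1/|z|).
\]
If $|z|\ge1/8\eta$, this gives \eqref{c3}. If $e\le w$, write the projection of $z$ as $\omega\mathbf r/2\pi$. Then $\delta(\omega)\le C_\theta w^2$ and $|\omega|\le2\pi|z|$. As $\eta$ is small, $z_1\ne0$, and so $|\omega|\ge1$. Thus $2\pi|z|\ge\Omega(C_\theta w^2)$, and \eqref{c3} follows again.

Suppose finally that $|z|<1/8\eta$ and $e>w$. If $y$ is a difference of two points of $\Sigma$ and $|y|\le1/2e$, then
\[
|y\wedge z|\le|y|e+2\eta|z|<1.
\]
Since $y\wedge z$ has integer coordinates, it vanishes. So $y=kz$ with $k\in\Z$ and $|k|e\le2\eta$. A segment of the line of length $1/4e$ therefore contains the projections of at most $1+4\eta/e\le6\eta/e$ points of $\Sigma$. At most $C_\theta e/w$ such segments are needed. Hence $w|\Sigma|\le C_\theta\eta$.
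\end{proof}

\subsection{Summation over scales}

Put $n_i=2^{2^i}$ and $\Omega_i=\Omega(4n_i^{-1/4})$. Let $I$ be the largest index with $n_I\le\lambda^{-1/2}$. Then $n_I>\lambda^{-1/4}$, so $2^I$ is comparable to $\log(1/\lambda)$.

\begin{prop}\label{sum}
For fixed $k\ge0$, as $\lambda\to0$,
\begin{equation}\label{tail}
[U_{n_k\lambda}\tY]_\lambda\le C\sum_{i=k}^I2^{3i/4}\big(n_i^{-1/8}+\Omega_i^{-1/2}\big)+o(1).
\end{equation}
For small $\lambda$,
\begin{equation}\label{U1}
[\tY]_\lambda\le C+C\sum_{i=0}^I2^{3i/4}\,\Omega_i^{-1/2},
\end{equation}
and, if $\theta$ has finite support,
\begin{equation}\label{U2}
[\tY]_\lambda\le C_\theta\big(1+2^{3I/4}\,\Omega_I^{-1/2}\big).
\end{equation}
\end{prop}

\begin{proof}
Let $w_i=n_i\lambda$ for $i\le I$, and $w_{I+1}=\max(\lambda^{1/8},1/\Omega(\lambda^{1/8}))\le1$. Decompose
\[
U_{w_k}\tY=\sum_{i=k}^I(U_{w_i}-U_{w_{i+1}})\tY+U_{w_{I+1}}\tY.
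\]

We first treat the last term. For $|\omega|\le1/w_{I+1}$ we have $|1-\hat\theta(\omega)|\ge c_\theta\lambda^{1/8}\min(|\omega|,1)$. For $|\omega|>1$ this follows from the definition of $\Omega$. For $|\omega|\le1$ it holds because $\hat\theta'(0)\ne0$ and $\delta>0$ on $(0,1]$. Let $G'$ be obtained from $\tY$ by the multiplier $i\omega\chi(w_{I+1}\omega)/(1-\hat\theta(\omega))$, and let $G(t)=\int_0^tG'$. Then $U_{w_{I+1}}\tY=G-\theta G$. Lemma \ref{cob} applies with $K=C_\theta\lambda^{-1/8}$ and $\varsigma^2\le C_\theta\lambda^{-3/8}$, so the weight of this term tends to $0$.

For $i\le I$ we have $\log(2w_{i+1}/\lambda)\le C2^i$. Also $w_I\le\lambda^{1/2}\le n_I^{-1}$ and $\lambda^{1/8}\le n_I^{-1/4}$, so that $w_{I+1}\le n_I^{-1/4}+1/\Omega_I$. By \eqref{c1} and \eqref{c2},
\begin{equation}\label{Si}
S(n_i,w_i)+S(n_i,w_{i+1})\le C\big(n_i^{-1/4}+1/\Omega_i\big).
\end{equation}
Proposition \ref{band} now gives \eqref{tail}. Lemma \ref{avg}, with $\mu$ the unit mass at $0$, gives $[(1-U_{2\lambda})\tY]_\lambda\le C$. Together with the case $k=0$, this proves \eqref{U1}.

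If $\theta$ has finite support and $i<I$, both widths in \eqref{Si} are at most $\lambda^{1/2}$. For small $\lambda$ we have $\Omega(C_\theta\lambda)\ge\Omega_I$. By \eqref{c3}, the left side of \eqref{Si} is then at most $C_\theta(n_i^{-1/4}+1/\Omega_I)$. Summing over $i$ gives \eqref{U2}.
\end{proof}

\section{Asymptotics of the equilibrium volume}\label{sec:main}

\begin{Theorem}\label{main}
Fix $a,\sigma>0$ and a probability measure $\theta$ whose support has minimum $1$ and maximum $M<\infty$. Let $h$ be its span and $\gamma$ the exponent \eqref{gamma}. For each $D>0$ the stationary game has an equilibrium, and all equilibria have volume $\sigma^2\cV(D)/2D$. As $D\to0$, the following hold.
\begin{enumerate}
\item[(i)] With $c,C>0$ depending only on $M$,
\[
ch\le\liminf\frac{\cV(D)}{\log^{3/2}(1/D)}\le\limsup\frac{\cV(D)}{\log^{3/2}(1/D)}\le Ch.
\]
\item[(ii)] With $1/0=\infty$ and $1/\infty=0$,
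\[
\limsup\frac{\log\cV(D)}{\log\log(1/D)}=\Big(\frac32-\frac1\gamma\Big)^+.
\]
If $\gamma<2/3$, then $\cV(D)$ stays bounded. Conversely, if $\cV(D)$ stays bounded, then
\begin{equation}\label{star}
\delta(\omega)\ge\exp(-A\omega^{2/3})\quad\text{for some $A<\infty$ and all large $\omega$.}
\end{equation}
\item[(iii)] If $\theta$ has finite support, then $\cV(D)$ stays bounded if and only if \eqref{dioph} holds.
\item[(iv)] We always have $\liminf\cV(D)\ge1$. If $\theta$ has no atoms and $\gamma<2/3$, in particular if $\theta$ has a density, then $\cV(D)\to1$.
\end{enumerate}
\end{Theorem}

\begin{proof}
The first assertion is Proposition \ref{equil}. By \eqref{use}, if $[\tY]_\lambda<A\log^\beta(1/\lambda)$ for all small $\lambda$, where $A>0$ and $0\le\beta\le3/4$, then
\begin{equation}\label{convert}
\cV(D)\le CA^2\log^{2\beta}(1/D)\quad\text{for all small }D.
\end{equation}

\emph{Proof of (i).} Since $1/\Omega_i\to h/2\pi$, the bound \eqref{U1} gives $\limsup[\tY]_\lambda/\log^{3/4}(1/\lambda)\le C\sqrt h$. The upper bound follows from \eqref{convert}. If $h>0$, apply Proposition \ref{reson} with $\omega=2\pi/h$. As $\lambda$ varies, every small $D$ is obtained, with $\log(1/\lambda)\sim2\log(1/D)$.

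\emph{Proof of (ii).} If $h>0$, then $\gamma=\infty$ and everything follows from (i). So let $h=0$.

Take $g>\gamma$. For small $\e$, either $\Omega(\e)=\infty$ or $\e\ge\delta(\Omega(\e))\ge\exp(-\Omega(\e)^g)$. Hence $2^{-i/g}\Omega_i$ is bounded away from zero. The right side of \eqref{U1} is then bounded if $g<2/3$, and is $O(\log^{3/4-1/2g}(1/\lambda))$ if $g>2/3$. With \eqref{convert}, and with (i) when $\gamma=\infty$, this proves the upper bounds.

For large $\omega$ with $\delta(\omega)\le\omega^{-32}$, apply Proposition \ref{reson} with $\lambda=\delta(\omega)^{1/8}>0$. It gives a tolerance $D_\omega$ such that $\log(1/D_\omega)$ is comparable to $\log(1/\delta(\omega))$, and
\[
\cV(D_\omega)\ge c\,\omega^{-1}\log^{3/2}(1/\delta(\omega)).
\]
So boundedness implies \eqref{star}. If $0<g<\gamma$, there are arbitrarily large $\omega$ with $\log(1/\delta(\omega))>\omega^g$. For these, $\cV(D_\omega)$ is at least a positive constant times $\log^{3/2-1/g}(1/D_\omega)$. Together with Proposition \ref{one}, this proves the lower bound on the exponent.

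\emph{Proof of (iii).} The quantity $\delta(\omega)$ is comparable to $\max_i\dist(\omega r_i/2\pi,\Z)^2$. Since $r_1=1$, the integer $q$ nearest to $\omega/2\pi$ satisfies $\max_i\dist(qr_i,\Z)\le C_\theta\sqrt{\delta(\omega)}$. Hence \eqref{dioph} implies \eqref{star}. The converse follows by taking $\omega=2\pi q$ and noting that \eqref{star} forces $h=0$. Necessity is thus contained in (ii). Under \eqref{star} we have $\Omega_I\ge c_\theta2^{3I/2}$, so the right side of \eqref{U2} is bounded. This proves sufficiency.

\emph{Proof of (iv).} The lower bound is Proposition \ref{one}. A density gives $\gamma=0$ by the Riemann--Lebesgue lemma. Now assume that $\theta$ has no atoms and that $\gamma<2/3$. We fix $\eta\in(0,1/2)$, then take $n=n_k$ large, and finally $\lambda$ small. Put $w=n\lambda$ and $Z=(1-U_w)\tY$, so that
\[
\tY=U_w\tY+\theta Z+(Z-\theta Z).
\]
The series in \eqref{tail} converges, so $[U_w\tY]_\lambda<\eta$. Since $\theta$ has no atoms, $Q:=Q(\theta,2w)\to0$ as $\lambda\to0$, and Lemma \ref{avg} gives $[\theta Z]_\lambda<\eta$. By \eqref{tele} with $G=Z$, it remains to bound $\E\sum_j(Z(s_j)-Z(t_j))$. We separate the waits longer than $w$ from the others.

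\emph{Long waits.} Fix the delays, let $\cG(v)$ be the sum over the long waits, and use boxes with $n$ rows. A box contains at most two endpoints of long waits. The maximum of $|Z(T_j+u)|$ over a box has mean at most $C\sqrt{w\log n}$, because $\Var Z(t)\le Cw$ and $\Var(Z(t)-Z(s))\le|t-s|$. Splitting the kernel as in Lemma \ref{avg} shows that a sum of $p$ values of $Z$ at points with gaps at least $1$ has variance at most $Cwp$. So $\Var\cG(v)\le Cw|\Gamma(v)|$. Lemma \ref{box} applies with $A=C\sqrt{(\log n)/n}$. For large $n$, the long waits contribute at most $\eta\,\E\ell(v)+O(1)$.

\emph{Short waits.} They contribute at most $\lambda^{-1/2}\E v_N+\E\sum_jf(t_j)$, where
\[
f(t)=\max_{0\le u\le w}\big(Z(t+u)-Z(t)-\lambda^{-1/2}u\big)\ge0.
\]
Let $\bar f(t)=\max_{[t,t+\eta\lambda]}f$. Round $v_j$ down to $\underline v_j\in\eta\lambda\Z$, and put $x_j=T_j+\underline v_j$, with $x_0=0$. Then
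\[
\E\sum_{j=1}^Nf(t_j)=\E\sum_{j=0}^{N-1}\theta f(s_j)\le\E\sum_{j=0}^{N-1}\theta\bar f(x_j).
\]
Fix the delays and a deterministic rounded sequence. The last sum then has mean $N\E\bar f(0)$. It is the supremum of the Gaussian variables $\int\phi\,dZ-\lambda^{-1/2}\|\phi\|_1$ over functions
\[
\phi=\sum_j\int1_{J_j(r)}\,\theta(dr),
\]
where $J_j(r)$ is an interval of length at most $w$ starting in $x_j+r+[0,\eta\lambda]$. Their variances are at most $\|\phi\|_1\|\phi\|_\infty\le NwQ$. There are at most $2^{N+l}$ rounded sequences ending at $l\eta\lambda$. The union bound used in Lemma \ref{box} therefore gives
\[
\E\sum_jf(t_j)\le N\E\bar f(0)+2\sqrt{wQ}\,\Big(N+\frac{\E v_N}{\eta\lambda}\Big)+O(1)\le N\E\bar f(0)+\eta\,\E\ell(v)+O(1)
\]
for small $\lambda$.

To estimate $\E\bar f(0)$, write $dZ=d\tW-\zeta\,dt$, where $\zeta=a\tY+(U_w\tY)'$ is centered Gaussian with variance at most $C/w$ for small $\lambda$. Then
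\[
\bar f(0)\le\sup_{u\ge0}\Big(\tW(u)-\frac{(1-\eta)u}{\sqrt\lambda}\Big)+\max_{[0,\eta\lambda]}(-\tW)+\eta\sqrt\lambda+\int_0^{2w}\Big(|\zeta_s|-\frac\eta{\sqrt\lambda}\Big)^+ds.
\]
The first term has mean $\sqrt\lambda/(2-2\eta)$. Since $(|z|-x)^+\le z^4/x^3$, the last has mean at most $C\sqrt\lambda/(n\eta^3)$. For large $n$ we get $\E\bar f(0)\le(1/2+C\sqrt\eta)\sqrt\lambda$.

Collecting all terms, uniformly over policies,
\[
\E\sum_j\tY(s_j)\le N\big(\tfrac12+C\sqrt\eta\big)\sqrt\lambda+(1+5\eta)\lambda^{-1/2}\,\E v_N+o(N).
\]
This holds for all small $\lambda$. Lemma \ref{dual}(b) gives $\limsup\cV(D)\le1+C\sqrt\eta$, and $\eta$ is arbitrary.
\end{proof}

\begin{Example}
Let each loan be repaid in two installments, in any fixed positive proportions, after delays $1$ and $r>1$. If $r=p/q$ in lowest terms, then $\cV(D)$ is of order $q^{-1}\log^{3/2}(1/D)$. If $r$ is irrational, with continued fraction denominators $q_k$, then $\cV(D)$ stays bounded if and only if
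\[
\sup_k\frac{\log q_{k+1}}{q_k^{2/3}}<\infty.
\]
This holds for almost every $r$, and fails on a dense set of irrational numbers. Choosing $\log q_{k+1}$ of order $q_k^\gamma$, with $2/3<\gamma<\infty$, produces every exponent in $(0,3/2)$ in part (ii).
\end{Example}

\section{Conclusion}\label{sec:conclusion}

When the constraint is tight, the cost of repayment in this game depends on whether successive rollovers keep returning to the same dates. With a repayment density they do not, and the volume of loans is asymptotically the benchmark $\sigma^2/2D$, whatever the mean maturity. With commensurate dates they do, and the volume exceeds the benchmark by an unbounded factor, however many installments there are. The transition occurs when $1-\operatorname{Re}\hat\theta(\omega)$ becomes as small as $\exp(-\omega^{2/3})$, and for finite schedules the criterion is exact.

Some questions remain. For schedules with infinite support that have $\gamma=2/3$ and satisfy \eqref{star}, we have not decided whether $\cV$ stays bounded. We have not identified the constants in Theorem \ref{main}(i). Finally, all results concern the stationary mean field game. The convergence of exact finite-player equilibria is not addressed here.

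\appendix

\section{Monotone paths in a Brownian potential}\label{app}

For $p\ge2$ a power of $2$ and independent two-sided Brownian motions $B_x$, let
\[
e_p=\E\sup\Big\{\sum_{x=1}^{p-1}B_x(z_x):\ z_0=z_p=0,\ \frac12\sum_{x=1}^p(z_x-z_{x-1})^2\le p\Big\}.
\]
By \cite[Lemma 3, formula (15) and Corollary 1]{OPW}, $e_p$ lies between two universal positive multiples of $p\log^{3/4}p$. We deduce \eqref{LS}. The expectation in \eqref{LS} is proportional to $\sqrt V$ and nondecreasing in $n$.

\emph{Lower bound.} An admissible $z$ has total variation at most $\sqrt2\,p$. So $z=y-y'$ with $y,y'\in\Delta_{p-1}(p)$. Compare $\sum_xB_x(y_x-y'_x)$ with $\sum_xB_x(y_x)+\sum_xB'_x(y'_x)$, where the $B'_x$ are independent copies. Sudakov--Fernique gives $e_p\le2\,\E\max_{\Delta_{p-1}(p)}\sum_xB_x(y_x)$. Take for $p$ the largest power of $2$ not exceeding $n+1$.

\emph{Upper bound.} Take $V=n$. There are at most $4^n$ integer sequences in $\Delta_n(n)$. For each of them, $\sum_i\max_{0\le r\le1}(B_i(y_i+r)-B_i(y_i))$ has mean at most $n$ and is a supremum of Gaussian variables of variance at most $n$. So restricting to integer sequences changes the expected maximum by at most $Cn$.

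For an integer sequence, $\sum_iB_i(y_i)$ is the sum of the independent standard Gaussian variables $B_i(k)-B_i(k-1)$ over the region $\{(i,k):1\le k\le y_i\}$ of the $n\times n$ square. On the antidiagonal $i+k-1=x$, ordered by increasing $k$, the region occupies the first $z_x$ cells. Inside the square, the region is stable under $i\mapsto i+1$ and under $k\mapsto k-1$. Hence $|z_{x+1}-z_x|\le1$, and $z_x=0$ for $x=0$ and for $x\ge2n$. The partial sums along different antidiagonals are independent Gaussian random walks. The expected maximum is therefore at most $e_p$, where $p$ is the power of $2$ in $[2n,4n)$.

\end{document}
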